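# Sharp Stability of the Stochastic Proximal Point Algorithm with Momentum

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Toulis and Kyrillidis proved that the stochastic proximal point algorithm with momentum (SPPAM) converges linearly to a neighborhood of the solution. Their theorem needs a large step size $\eta$, and it models randomness as an additive error on the proximal step of the full objective. We allow both this error and the sampling of $\mu$-strongly convex components, with no smoothness assumption. We prove linear convergence to a neighborhood whenever the momentum $\beta\in[0,1]$ satisfies
$$\eta\mu\ge(2\beta-1)_+^{3/2}.$$
This condition is sharp up to a factor of 16. The neighborhood is also optimal up to an absolute constant, and so is the speed of convergence for small steps. For quadratic components we find the exact threshold, which has order $(2\beta-1)^2$. Quadratics therefore underestimate the step size needed for stability by an unbounded factor.

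## 1. Introduction

**Background.** Consider the problem
$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x).$$
SPPAM extrapolates and then takes a proximal step:
$$y_t=x_t+\beta(x_t-x_{t-1}),\qquad x_{t+1}=\operatorname{prox}_{\eta f_{i_t}}(y_t)-\eta\varepsilon_{t+1}.\tag{1}$$
Here $i_t$ is a uniform random index, and $\varepsilon_{t+1}$ is a centered error of variance at most $\sigma^2$. For $\beta=0$ this is the stochastic proximal point algorithm (SPPA). Throughout, $\eta>0$, $\beta\in[0,1]$, the components are $\mu$-strongly convex, and
$$m=\eta\mu,\qquad q=\frac1{1+m},\qquad \Delta=2\beta-1.$$

**The Known Guarantee for SPPAM.** Kim et al. (2022) analyze (1) with $f$ treated as a single component, that is, with $n=1$. For $\beta<1$, put
$$A_1=4q^2,\qquad A_2=\frac{4\beta^2q^2}{4-(1+\beta)^2}.$$
In their main theorem, the contraction factor is the largest root $\sigma_1$ of $z^2=A_1z+A_2$, and the neighborhood is $\eta^2\sigma^2/(1-A_1-A_2)$. This requires $A_1+A_2<1$. Thus $m$ must exceed 1, and must tend to infinity as $\beta\to1$. Their stated stability condition at $\beta=0.9$ is $m>4.81$.

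**Stability under Sampling.** Implementations, including theirs, take the proximal step on a sampled component. The resulting error is generally biased, and its variance can grow with the distance to the solution. The additive model does not cover such errors. Without momentum, sampling causes no instability at any step size (Richtárik et al., 2024). We ask how much of this stability survives momentum.

**Focus and Contributions.**

- We prove linear convergence of (1) to a neighborhood for $m\ge\Delta_+^{3/2}$ (Theorem 3). This admits every step size when $\beta\le1/2$, and every $m\ge0.72$ when $\beta=0.9$. Both the model and the parameter range contain those of Kim et al.
- We show that SPPAM can diverge exponentially in mean square when $m\le\Delta_+^{3/2}/16$, even if the components share a minimizer (Theorem 5).
- We prove matching lower bounds on the neighborhood and, for small steps, on the contraction factor (Theorem 6).
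- We compute the exact stability threshold for quadratic components (Proposition 1). Its exponent is $2$ instead of $3/2$.

## 2. Preliminaries

*Table 1: Linear convergence guarantees for (1).*

| Work | Sampling | Additive error | Momentum | Condition |
|---|---|---|---|---|
| Kim et al. (2022) | no | yes | $[0,1)$ | $A_1+A_2<1$ |
| Richtárik et al. (2024) | yes | no | $0$ | none |
| Li and Wang (2026), applied to the Moreau envelope | no | no | $(0,1)$ | none |
| This work | yes | yes | $[0,1]$ | $m\ge\Delta_+^{3/2}$, sharp in order |

**Stochastic Proximal Point Algorithm (SPPA).** Asi and Duchi (2019) and Toulis et al. (2021) study the robustness of SPPA to its step size. The closest result under our assumptions is that of Richtárik et al. (2024). They obtain the factor $q^2$ and the neighborhood $\eta^2\sigma_\star^2/(m(2+m))$, where $\sigma_\star^2$ is the gradient variance at the solution.

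**Proximal Steps with Momentum.** Alvarez and Attouch (2001) treat maximal monotone operators with momentum below $1/3$. Loizou and Richtárik (2020) prove linear mean-square rates for consistent linear systems with small momentum. Deng and Gao (2021) give sublinear rates for sampled extrapolated steps under Lipschitz-type assumptions.

The Moreau envelope $\min_z\{\eta f_i(z)+\frac12\|z-y\|^2\}$ is convex in $y$, and its gradient $y-\operatorname{prox}_{\eta f_i}(y)$ is 1-Lipschitz (Moreau, 1965). For $n=1$, (1) is therefore Nesterov's method on one smooth function. That case is well studied, both with additive noise (Can et al., 2019) and without it (Safavi et al., 2018; Li and Wang, 2026; Pokutta and Stellato, 2026; Pasechnyuk-Vilensky and Takáč, 2026). Under sampling, Assran and Rabbat (2020) show that Nesterov's method can diverge on quadratics. We know of no earlier determination of the order of the threshold for general sampled components.

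We will use a standard fact (Nesterov, 2018, Theorem 2.1.5). If $F$ is convex with 1-Lipschitz gradient, then
$$\tfrac12\|\nabla F(z')-\nabla F(z)\|^2\le F(z')-F(z)-\langle\nabla F(z),z'-z\rangle\le\tfrac12\|z'-z\|^2.\tag{2}$$
Symmetrizing the left inequality gives cocoercivity: $\|\nabla F(z')-\nabla F(z)\|^2\le\langle\nabla F(z')-\nabla F(z),z'-z\rangle$.

**Intuition for the Threshold.** Suppose a point at rest is projected once and then coasts. Its total displacement is $1/(1-\beta)$ times the projection step. At $\beta=1/2$ this is a reflection, and beyond $1/2$ it can increase the distance to the solution. Stability then depends on how much damping the other components must supply. The proofs quantify this damping.

## 3. The Quadratic Model Case

Let $f_i(x)=\frac12x^\top H_ix$ with $H_i\succeq\mu I$, and let $\varepsilon_t=0$. The matrices need not commute. For $\beta\in(1/2,1]$, define
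$$m_{\rm quad}=\frac{1+\beta}{\beta}\left(\sqrt{1+2\beta}-\sqrt2\right)^2=\frac{(1+\beta)\Delta^2}{\beta(\sqrt{1+2\beta}+\sqrt2)^2}.$$

**Proposition 1.** *If $m>m_{\rm quad}$, then $\sum_t\mathbb E\|x_t\|^2<\infty$ for every such problem. If $m<m_{\rm quad}$, there is a one-dimensional problem with $x_0=x_{-1}=1$ and $\limsup_T(\mathbb E x_T^2)^{1/T}>1$.*

The second expression gives $\Delta^2/5<m_{\rm quad}\le3\Delta^2/8$. The next section shows that this scaling fails for general strongly convex components.

## 4. Theoretical Results

Proofs are in the supplementary material. Let $\mathcal F_t$ be the history up to $x_t$, and let $\mathbb E_t$ denote expectation given $\mathcal F_t$. The symbols $c,C$ denote positive absolute constants, which may change between occurrences.

**Assumption 1.** Each $f_i:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ is closed, proper and $\mu$-strongly convex. At the minimizer $x^\star$ there are $g_i\in\partial f_i(x^\star)$ with $\sum_ig_i=0$. We put $\sigma_\star^2=\frac1n\sum_i\|g_i\|^2$.

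**Assumption 2.** The index $i_t$ is uniform and independent of $\mathcal F_t$. Moreover,
$$\mathbb E[\varepsilon_{t+1}\mid\mathcal F_t,i_t]=0,\qquad \mathbb E[\|\varepsilon_{t+1}\|^2\mid\mathcal F_t,i_t]\le\sigma^2.$$

The subgradients $g_i$ exist automatically for finite-valued components. The setting of Kim et al. has $n=1$ and $\sigma_\star=0$. Define
$$D_0=\max\{\|x_0-x^\star\|,\|x_{-1}-x^\star\|\},\qquad \gamma=(1-2\beta)_++m^{2/3}+m.$$
The stability condition is
$$m\ge\Delta_+^{3/2}.\tag{3}$$
We begin with a one-step bound.

**Theorem 2.** *Suppose (3) holds and $m\le3$. There are a point $\bar x$ with $\|\bar x-x^\star\|^2\le\eta^2\sigma_\star^2/(2m)$ and a function $V_t=V(x_t,x_{t-1})$ with the following properties. Writing $Z_t=\|x_t-\bar x\|^2+\|x_t-x_{t-1}\|^2$, we have $\frac m4\|x_t-\bar x\|^2\le V_t\le CZ_t$ and*
$$\mathbb E_tV_{t+1}\le V_t-\frac m{100}Z_t+(1+m)\eta^2\sigma^2+\frac{100\,\eta^2\sigma_\star^2}{\gamma}.$$

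Iterating this bound, and treating large steps directly, gives the main result.

**Theorem 3.** *Under Assumptions 1 and 2 and condition (3), for all $T\ge0$,*
$$\mathbb E\|x_T-x^\star\|^2\le \frac{C\,D_0^2}{(1+cm)^{T}}+C\eta^2\left(\frac{1+m}{m}\,\sigma^2+\frac{\sigma_\star^2}{m\gamma}\right).\tag{4}$$

For large steps the constants are explicit. The next bound combines the one-step estimate of Richtárik et al. with the triangle inequality.

**Proposition 4.** *Let $m>2\beta$, and let $r\in(0,1)$ solve $r^2=q(1+\beta)r+q\beta$. Then*
$$\left(\mathbb E\|x_T-x^\star\|^2\right)^{1/2}\le r^TD_0+\eta\left(\frac{\sigma^2+q^2\sigma_\star^2}{1-q^2(1+2\beta)^2}\right)^{1/2}.$$
*If $A_1+A_2<1$, then $m>2\beta$, condition (3) holds, $r^2\le\sigma_1$, and $q^2(1+2\beta)^2\le A_1+A_2$.*

Wherever the theorem of Kim et al. applies, we thus lose nothing in either the contraction factor or the limiting neighborhood. The next two theorems show that Theorem 3 is sharp.

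**Theorem 5.** *Let $\beta\in(1/2,1]$ and $m\le\Delta^{3/2}/16$. There is a problem satisfying Assumptions 1 and 2, with $\sigma=\sigma_\star=0$ and $x_0=x_{-1}$, for which*
$$\limsup_{T\to\infty}\left(\mathbb E\|x_T-x^\star\|^2\right)^{1/T}>1.$$

**Theorem 6.** *Fix $\eta,\mu,\beta$ satisfying (3). Suppose that $A,B_1,B_2\ge0$ and $\bar r\in[0,1)$ satisfy*
$$\mathbb E\|x_T-x^\star\|^2\le A\bar r^{\,T}D_0^2+B_1\eta^2\sigma^2+B_2\eta^2\sigma_\star^2$$
*for all problems obeying Assumptions 1 and 2, all initial pairs and all $T$. Then*
$$B_1\ge\frac{1+m}{2m},\qquad B_2\ge\frac c{m\gamma}.$$
*If $m\le1/32$, then also $\bar r\ge1-8m$.*

**Remark.** There are three regimes as $\eta\to0$.

- For fixed $\beta<1/2$, the worst-case neighborhood due to sampling has order $m\,\sigma_\star^2/\mu^2$.
- At $\beta=1/2$, it has order $m^{1/3}\sigma_\star^2/\mu^2$.
- For fixed $\beta>1/2$, it becomes infinite.

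The threshold is caused by sampling. To show this, we record what a standard energy argument gives in the purely additive model.

**Proposition 7.** *Let $n=1$, $\beta<1$ and $m\le3$, and put $\Lambda=\frac{1-\beta}m+\frac1{1-\beta}$. Then*
$$\mathbb E\|x_T-x^\star\|^2\le\frac{C(1-c/\Lambda)^TD_0^2}{(1-\beta)^2+m}+\frac{C\eta^2\sigma^2}{m(1-\beta)}.$$

Together with Proposition 4, this removes the step-size restriction entirely in the model of Kim et al.

## 5. An Explicit Hard Instance

We now describe the instance behind the lower bounds. Self-similar trajectories also serve as witnesses in the deterministic analyses of Pokutta and Stellato (2026) and Pasechnyuk-Vilensky and Takáč (2026). In ours, each sample excites a fresh coordinate, while the older coordinates experience constant friction.

Fix $\beta\le0.55$ and an integer $N\ge2$ with $mN<1-\beta$. Put $\zeta=q\left(\frac1N-\frac m{1-\beta}\right)>0$. For $\rho\ge1$, define $X_{-1}=0$, $X_0=1$, and
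$$X_{j+1}=\left(\frac{q(1+\beta)}\rho X_j-\frac{q\beta}{\rho^2}X_{j-1}-\zeta\right)_+,\qquad \Sigma(\rho)=\zeta\sum_{j\ge1}X_j.\tag{5}$$

**Lemma 8.** *There is a $K$, independent of $\rho$, such that $X_j=0$ for $j\ge K$. For $\rho=1$, we have $X_j\ge1-j/N$ for $j\ge0$, and*
$$\Sigma(1)\ge q\left(1-\frac{mN}{1-\beta}\right)\left(1+\Delta+\frac\Delta N-\frac{10}{3N^2}\right).\tag{6}$$
*If $\Sigma(1)>1$, then $\Sigma(\rho)=1$ for some $\rho>1$.*

Take either $\rho=1$, or $\rho>1$ with $\Sigma(\rho)=1$. Set $\alpha=\zeta/\Sigma(\rho)$ and $\tau=1-\Sigma(\rho)$. On $\mathbb R^n$, with standard basis $e_1,\dots,e_n$, define
$$\mathcal K_i=\Big\{x\ge0:\ x^{(i)}=\alpha\sum_{l\ne i}x^{(l)}\Big\},\qquad \eta f_i(x)=\frac m2\|x\|^2-(1+m)\tau x^{(i)}+\iota_{\mathcal K_i}(x),\tag{7}$$
where $\iota$ denotes the convex indicator function. We say that the iterates are *on the profile* at time $t$ if, for some distinct indices $l_0,\dots,l_K$,
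$$x_t=\rho^t\sum_{j=0}^KX_je_{l_j},\qquad x_{t-1}=\rho^{t-1}\sum_{j=0}^KX_{j-1}e_{l_j}.$$

**Lemma 9.** *Let $\varepsilon_{t+1}=0$. If the iterates are on the profile at time $t$ and $i_t\notin\{l_0,\dots,l_K\}$, then they are on the profile at time $t+1$.*

For example, take $\beta=0.505$, $m=10^{-4}$ and $N=30$. Then (6) gives $\Sigma(1)>1.0004$, so SPPAM diverges in mean square on (7) for large $n$. At the same parameters it converges on every quadratic problem of Section 3, since $m_{\rm quad}\le3.75\cdot10^{-5}$.

**Remark.** In the divergent instances one can replace each indicator by $\frac L2\operatorname{dist}^2$, which makes the components smooth. The proximal map associated with a cone $\mathcal K$ becomes $y\mapsto(qy+qL\,\Pi_{\mathcal K}(qy))/(1+qL)$. As $L\to\infty$, the iterates over any fixed horizon converge to the original ones. Hence, in the range of Theorem 5, no problem-independent bound of the form (4) holds for smooth components either.

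## 6. Conclusion

With sampled components, SPPAM is stable at every step size exactly when $\beta\le1/2$. For larger momentum, the critical value of $\eta\mu$ lies between $(2\beta-1)^{3/2}/16$ and $(2\beta-1)^{3/2}$. We have not determined the constant within this interval. It also remains open what happens in fixed dimension, and when only the average of the sampled components is strongly convex.

# Supplementary Material

## A. Proofs for Section 3

### Proof of Proposition 1

We use a mean-square small-gain argument, in the spirit of Willems and Blankenship (1971).

For $s\in(0,1)$, define
$$k_{-1}=0,\quad k_0=1,\quad h_j=(1+\beta)k_j-\beta k_{j-1},\quad k_{j+1}=sh_j.$$
Both roots of $z^2-s(1+\beta)z+s\beta$ lie in the open unit disk. Hence $J=\sum k_j^2$, $J_1=\sum k_jk_{j+1}$ and $S=\sum h_j^2$ are finite. The recursion gives
$$J=1+s^2S,\qquad (1+s\beta)J_1=s(1+\beta)J,\qquad S=\big((1+\beta)^2+\beta^2\big)J-2\beta(1+\beta)J_1.$$
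Therefore
$$\phi(s):=\frac{sS}J=s\left[(1+\beta)^2\frac{1-s\beta}{1+s\beta}+\beta^2\right],$$
and
$$\frac1{J(s)}=1-s\phi(s)=\frac{(1-s\beta)(1-s)(1+s+2s\beta)}{1+s\beta}\le2(1-s).\tag{8}$$
These formulas hold for all $\beta\in[0,1]$. Also,
$$s(q-s)S(s)-1=J(s)\,\big(q\phi(s)-1\big).\tag{9}$$
With $v=1+s\beta$, we have
$$\beta\phi=2(1+\beta)^2+1+2\beta-\frac{2(1+\beta)^2}{v}-(1+2\beta)v.$$
The maximum is attained at $v=(1+\beta)\sqrt{2/(1+2\beta)}$. For $\beta>1/2$ this corresponds to some $s_*\in(0,1)$, and $\phi(s_*)=1+m_{\rm quad}$.

*Convergence.* Let $M_i=(I+\eta H_i)^{-1}$. Let their mean $\bar M$ have orthonormal eigenvectors $v_l$ and eigenvalues $s_l\in(0,q]$. Write $x_{t+1}=\bar My_t+\chi_{t+1}$, where $\chi_t$ is a martingale difference. Since $M_i^2\preceq qM_i$,
$$\mathbb E\|\chi_{t+1}\|^2\le\sum_ls_l(q-s_l)\,\mathbb E\langle y_t,v_l\rangle^2.$$
Martingale differences are orthogonal, so
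$$\mathbb E\langle y_t,v_l\rangle^2=\langle\mathbb Ey_t,v_l\rangle^2+\sum_{j=1}^th_{t-j}(s_l)^2\,\mathbb E\langle\chi_j,v_l\rangle^2.\tag{10}$$
The first term on the right is summable in $t$. If $m>m_{\rm quad}$, then (9) gives $\vartheta:=\max_ls_l(q-s_l)S(s_l)<1$. Summing the last two displays yields
$$\sum_{t\le T}\mathbb E\|\chi_t\|^2\le\sum_{t\ge0}\|\mathbb Ey_t\|^2+\vartheta\sum_{t\le T}\mathbb E\|\chi_t\|^2.$$
Thus $\sum_t\mathbb E\|\chi_t\|^2<\infty$. The claim follows from (10) and $\|x_{t+1}\|\le\|y_t\|$.

*Divergence.* If $m<m_{\rm quad}$, then $s_*(q-s_*)S(s_*)>1$ by (9). In particular $s_*<q$. In dimension one, let a fraction close to $s_*/q$ of the $M_i$ equal $q$, and let the others be close to zero. By continuity, their mean $s$ and variance $w$ satisfy $wS(s)>1$.

Choose $z\in(0,1)$ with $wz\sum_jh_j^2z^j>1$. By (10), the sum $\mathcal Y=\sum_tz^t\,\mathbb Ey_t^2$ satisfies $\mathcal Y\ge1+\mathcal Y$, so it is infinite. Hence $\sum_tz^t\,\mathbb Ex_t^2=\infty$, which proves the claim. ∎

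## B. Proofs for Section 4

Write $P_i=\operatorname{prox}_{\eta f_i}$. Strong monotonicity of $\partial f_i$ gives
$$\langle(y-z)-(P_iy-P_iz),\,P_iy-P_iz\rangle\ge m\|P_iy-P_iz\|^2.\tag{11}$$
In particular, $P_i$ is $q$-Lipschitz. Since $P_i(x^\star+\eta g_i)=x^\star$, we recover the estimate of Richtárik et al.:
$$\frac1n\sum_i\|P_iy-x^\star\|^2\le q^2\big(\|y-x^\star\|^2+\eta^2\sigma_\star^2\big).\tag{12}$$

### Proof of Theorem 2

Lyapunov functions that combine a quadratic form with a delayed function value appear in Ghadimi et al. (2015) and Sebbouh et al. (2021). Gradient–velocity cross terms appear in Gadat et al. (2018). Here the cross term is balanced against both consequences of (2), which produces the exponent $3/2$.

**Step 1: centering.** Let $\bar x$ be the fixed point of the contraction $\frac1n\sum_iP_i$. The vectors $\xi_i=P_i\bar x-\bar x$ have mean zero, so (12) at $y=\bar x$ gives
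$$(1-q^2)\|\bar x-x^\star\|^2+\frac1n\sum_i\|\xi_i\|^2\le q^2\eta^2\sigma_\star^2.\tag{13}$$
This proves the bound on $\bar x$.

Translate so that $\bar x=0$. Let $F$ be the average of the Moreau envelopes, shifted so that $F(0)=0$. Then $\nabla F(0)=0$, and (2) gives
$$\tfrac12\|\nabla F(z)\|^2\le F(z)\le\tfrac12\|z\|^2.\tag{14}$$

Put $d_t=x_t-x_{t-1}$. For fixed $t$, abbreviate $x=x_t$, $x'=x_{t-1}$, $d=d_t$, $y=y_t$ and $\xi=\xi_{i_t}$. Define
$$u=P_{i_t}y-P_{i_t}0,\qquad H=y-u,\qquad G=\nabla F(y).$$
Using (11), we have
$$x_{t+1}=u+\xi-\eta\varepsilon_{t+1},\quad \langle H,u\rangle\ge m\|u\|^2,\quad \mathbb E_tH=G,\quad \mathbb E_td_{t+1}=\beta d-G.\tag{15}$$

**Step 2: a quadratic identity.** For $\lambda\ge0$, put $\delta=\frac12(1+\beta)(\lambda-\Delta)$ and
$$Q(z,z')=\|z\|^2-(1+\lambda)\langle z,z'\rangle+(\beta^2+\delta)\|z'\|^2.$$
Expanding gives
$$Q(x,x')-\delta\|d\|^2=Q(y,x)=\tfrac{(1-\lambda)(1-\beta)}2\|x\|^2+(1-\lambda)\beta\langle x,d\rangle+\beta^2\|d\|^2.\tag{16}$$
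Since $Q(u,x)-Q(y,x)=-\langle H,u+y\rangle+(1+\lambda)\langle H,x\rangle$, it follows that
$$Q(u,x)=Q(x,x')-\delta\|d\|^2-\langle H,u\rangle+\lambda\langle H,x\rangle-\beta\langle H,d\rangle.\tag{17}$$

**Step 3: controlling the last two terms.** For $\nu\in(0,1]$, put $b=\beta+\nu(1-\beta)$ and
$$L_t=\nu\langle\nabla F(x_{t-1}),d_t\rangle+bF(x_{t-1}).$$
By (14), $L_t\ge-\frac{\nu^2}{2b}\|d_t\|^2$. We claim that
$$\mathbb E_tL_{t+1}-L_t+\lambda\langle G,x\rangle-\beta\langle G,d\rangle\le\frac{\nu^2}{2b}\|d\|^2+\frac{\lambda^2}{\nu(4-\nu)}\|x\|^2.\tag{18}$$

Let $a=\nabla F(x)$ and $a'=\nabla F(x')$. By (15), $\mathbb E_tL_{t+1}=\nu\langle a,\beta d-G\rangle+bF(x)$. Inequality (2), and cocoercivity between $y$ and $x$, give
$$F(x)-F(x')\le\langle a,d\rangle-\tfrac12\|a-a'\|^2,\qquad \beta\langle G,d\rangle\ge\beta\langle a,d\rangle+\|G-a\|^2.\tag{19}$$
Since $\nu\beta+b-\beta=\nu$, the left side of (18) is at most
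$$\Big[\nu\langle a-a',d\rangle-\tfrac b2\|a-a'\|^2\Big]+\Big[\lambda\langle G,x\rangle-\nu\langle a,G\rangle-\|G-a\|^2\Big].$$
The first bracket is at most $\frac{\nu^2}{2b}\|d\|^2$. For the second, note that
$$\nu\langle a,G\rangle+\|G-a\|^2=\nu\left(1-\tfrac\nu4\right)\|G\|^2+\left\|a-G+\tfrac\nu2G\right\|^2.$$
Dropping the last square and maximizing over $G$ proves (18).

**Step 4: choice of parameters.** Let $\theta=m^{1/3}<3/2$, so that $\Delta\le\theta^2$ by (3). Choose
$$\nu=\frac\theta2,\qquad \lambda=\frac75\,\theta^2\sqrt{1-\frac\nu4}.$$
Then $\nu\le3/4$, $\lambda\ge\theta^2$, $\lambda^2\le3m$, and $\frac{\lambda^2}{\nu(4-\nu)}=\frac{49}{50}m$. We show that
$$\omega:=\delta-\frac{\nu^2}{2b}\ge\frac\gamma{50}.\tag{20}$$

If $\beta\ge1/2$, then $b(1+\beta)\ge\frac34(1+\nu)$. Hence
$$\omega\ge\frac{1+\beta}2\,\theta^2\left[\frac75\sqrt{1-\frac\nu4}-1-\frac1{3(1+\nu)}\right].$$
The bracket is concave in $\nu$. It equals $1/15$ at $\nu=0$ and exceeds $0.07$ at $\nu=3/4$. Thus $\omega\ge\theta^2/20$.

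If $\beta<1/2$, then $\delta\ge\frac12(\theta^2+|\Delta|)$. From $1=2\beta+|\Delta|$ and $b\ge\max\{\beta,\nu\}$, we get
$$\frac{\nu^2}{2b}\le\nu^2+\frac\nu2|\Delta|\le\frac{\theta^2}4+\frac38|\Delta|.$$
Thus $\omega\ge\theta^2/4+|\Delta|/8$.

In both cases (20) follows, because $\gamma\le(1-2\beta)_++\frac52\theta^2$.

**Step 5: the one-step bound.** Put $\kappa=\gamma/100$ and
$$V_t=Q(x_t,x_{t-1})+m\|x_t\|^2+L_t-\kappa\|d_t\|^2.$$
The function $z\mapsto Q(z,x)+m\|z\|^2$ is quadratic with leading coefficient $1+m$. Replacing $u$ by $x_{t+1}$ changes its conditional expectation by
$$(1+m)\,\mathbb E_t\big[2\langle u,\xi\rangle+\|\xi\|^2+\eta^2\|\varepsilon_{t+1}\|^2\big].$$
We have $\mathbb E_t\langle d_{t+1},\xi\rangle=\mathbb E_t[\langle u,\xi\rangle+\|\xi\|^2]$. So this change is at most $2(1+m)\mathbb E_t\langle d_{t+1},\xi\rangle+(1+m)\eta^2\sigma^2$. By Young's inequality and (13), it is at most
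$$\kappa\,\mathbb E_t\|d_{t+1}\|^2+\mathcal N,\qquad \mathcal N=(1+m)\eta^2\sigma^2+\frac{\eta^2\sigma_\star^2}{\kappa}.$$
Combining this with (15), (17) and (18) gives
$$\begin{aligned}\mathbb E_tV_{t+1}&\le Q(x,x')+L_t-\omega\|d\|^2+\tfrac{49}{50}m\|x\|^2+\mathcal N\\&=V_t-\tfrac m{50}\|x\|^2-(\omega-\kappa)\|d\|^2+\mathcal N.\end{aligned}$$
Since $\omega-\kappa\ge\gamma/100\ge m/100$, this is the stated inequality.

**Step 6: bounds on $V_t$.** All coefficients are bounded by absolute constants, so (14) gives $V_t\le CZ_t$. Since $\frac{\nu^2}{2b}+\kappa\le\delta$, identity (16) gives
$$V_t\ge Q(y,x)+m\|x\|^2=\left\|\beta d+\tfrac{1-\lambda}2x\right\|^2+\left(m+\tfrac{(1-\lambda)(\lambda-\Delta)}4\right)\|x\|^2.$$
As $0\le\lambda-\Delta\le\lambda+1$, we have $(1-\lambda)(\lambda-\Delta)\ge-\lambda^2\ge-3m$. Hence $V_t\ge\frac m4\|x\|^2$, which completes the proof.

We record one more bound for later use. If $m\le1/8$, then $\lambda\le1/2$ and $\beta\le5/8$. In that case (16) also gives
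$$V_t\ge Q(y,x)=\frac{(1-\lambda)\|x-\beta x'\|^2+\beta^2(\lambda-\Delta)\|d\|^2}{2(1-\beta)}\ge\frac14\|x-\beta x'\|^2.\tag{21}$$
∎

### Proof of Theorem 3

First let $m\le3$, and keep the origin at $\bar x$. By Theorem 2, there is an absolute $c_1\in(0,1/12]$ such that
$$\mathbb EV_t\le(1-c_1m)^tV_0+\frac{\mathcal N}{c_1m}.$$
If $m\ge1/8$, then $\|x_t\|^2\le32V_t$. If $m<1/8$, convexity of the squared norm and (21) give
$$\|x_t\|^2\le\beta\|x_{t-1}\|^2+\frac{\|x_t-\beta x_{t-1}\|^2}{1-\beta}\le\frac58\|x_{t-1}\|^2+11V_t.$$
We unroll this recursion using $1-c_1m\ge3/4>5/8$. In both cases,
$$\mathbb E\|x_T-\bar x\|^2\le C(1-c_1m)^TZ_0+C\mathcal N/m.$$
Now $Z_0\le C(D_0^2+\|\bar x-x^\star\|^2)$. Since $\gamma<8$, we also have $\|\bar x-x^\star\|^2\le4\eta^2\sigma_\star^2/(m\gamma)$. This proves (4).

For $m>3$ we apply Proposition 4, whose proof below is independent. There $r^2\le q(1+2\beta)\le3q\le(1+m/9)^{-1}\le3/4$. Also $q^2\le3/(m\gamma)$, because $\gamma\le3m$. Again (4) follows. ∎

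### Proof of Proposition 4

Put $E_t=(\mathbb E\|x_t-x^\star\|^2)^{1/2}$ and $s^2=\eta^2(\sigma^2+q^2\sigma_\star^2)$. By (12) and Minkowski's inequality,
$$E_{t+1}^2\le q^2\big((1+\beta)E_t+\beta E_{t-1}\big)^2+s^2.$$
Let $B\ge0$ solve $B^2=q^2(1+2\beta)^2B^2+s^2$. The bound $E_t\le r^tD_0+B$ holds for $t=-1,0$. It propagates, since
$$E_{t+1}^2\le\big(r^{t+1}D_0+q(1+2\beta)B\big)^2+s^2\le(r^{t+1}D_0+B)^2.$$

For the comparison, Cauchy–Schwarz gives $q^2((1+\beta)z+\beta)^2\le A_1z^2+A_2$ for all real $z$. Taking $z=1$ gives $q^2(1+2\beta)^2\le A_1+A_2<1$, so $m>2\beta\ge\Delta_+^{3/2}$. Taking $z=r$ gives $r^4\le A_1r^2+A_2$, so $r^2\le\sigma_1$. ∎

### Proof of Theorem 5

If $\Delta\ge1/10$, then $m\le\Delta^{3/2}/16<\Delta^2/5<m_{\rm quad}$, and Proposition 1 applies.

Let $\Delta<1/10$, and take $N=\lceil3\Delta^{-1/2}\rceil\le\frac{10}3\Delta^{-1/2}$. Then
$$m\le0.02\Delta,\qquad \frac{mN}{1-\beta}\le0.47\Delta,\qquad \frac{10}{3N^2}\le0.4\Delta.$$
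By (6), $\Sigma(1)\ge(1-0.5\Delta)(1+0.6\Delta)>1$. Lemma 8 provides $\rho>1$ with $\Sigma(\rho)=1$. In (7) we then have $\tau=0$, so every component is minimized at $0$ and $\sigma_\star=0$. Starting on the profile, Lemma 9 gives
$$\mathbb E\|x_T\|^2\ge\left(\frac{n-K-1}n\right)^T\rho^{2T}.\tag{22}$$
For large $n$ this grows exponentially.

It remains to arrange $x_0=x_{-1}$. Let $(v_1,v_2)$ be a pair $(x_1,x_2)$ on the profile at time 2. Add a coordinate direction $e_0$, keeping each $\mathcal K_i$ inside $e_0^\perp$. Add two components $\frac\mu2\|x\|^2+\iota_{\mathbb Rz_k}(x)$, where $z_k=v_k+s_ke_0$ for $k=1,2$. The proximal map of the $k$-th new component sends $y$ to $z_k$ exactly when $\langle qy-z_k,z_k\rangle=0$.

Start at $x_0=x_{-1}=Me_0$. For $k=1$, the condition is $s_1(qM-s_1)=\|v_1\|^2$. For large $M$ it has a root $s_1=O(1/M)$. For $k=2$, the condition is
$$s_2^2+q\big(\beta M-(1+\beta)s_1\big)s_2+\|v_2\|^2-q(1+\beta)\langle v_1,v_2\rangle=0,$$
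which also has a real root for large $M$.

With probability at least $(n+2)^{-2}$, we therefore have $(x_1,x_2)=(z_1,z_2)$. Projections onto $\mathcal K_i$ ignore the $e_0$ coordinate, so Lemma 9 applies from then on. Thus, for $T\ge2$,
$$\mathbb E\|x_T\|^2\ge(n+2)^{-2}\left(\frac{n-K-1}{n+2}\right)^{T-2}\rho^{2T}.$$
Taking $n$ large proves the theorem. ∎

### Proof of Theorem 6

*The bound on $B_1$.* Take $n=1$, $f(x)=\frac\mu2x^2$, $x_0=x_{-1}=0$, and independent errors $\pm\sigma$. Then $\mathbb Ex_T^2\to J(q)\eta^2\sigma^2$. By (8), $B_1\ge\frac1{2(1-q)}=\frac{1+m}{2m}$.

*The bound on $\bar r$.* If $m\le1/32$, then (3) gives $\beta<0.55$. Hence $(1-\beta)^2\ge4\beta m$, and $z^2-q(1+\beta)z+q\beta$ has real roots $z_1\ge z_2\ge0$. They satisfy $(1-z_1)(1-z_2)=1-q\le m$ and $z_2\le\sqrt\beta\le3/4$. On the same function, $x_t=z_1^t$ is a noiseless trajectory. So $\bar r\ge z_1^2\ge1-8m$.

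*The bound on $B_2$ for $m>1/32$.* Take $f_{1,2}(x)=\frac\mu2x^2\pm x$, with no additive error and $x_0=x_{-1}=0$. Then $\sigma_\star=1$ and $x_1^2=q^2\eta^2$. So $B_2\ge q^2\ge(33^2m\gamma)^{-1}$.

*The bound on $B_2$ for $m\le1/32$.* Use (7) with $\rho=1$, no additive error, and $N=\lceil\gamma/(4m)\rceil+1$. This $N$ is admissible, since $mN\le\gamma/4+2m<0.45$.

We have $\tau\ge0$. Otherwise $\Sigma(1)>1$, and Lemma 8 would yield the divergent instance (22), contradicting the assumed bound. Since $N^{-2}\le16m^2/\gamma^2\le16\gamma$, inequality (6) gives
$$0\le\tau\le m+\frac{mN}{1-\beta}+2(1-2\beta)_++\frac{10}{3N^2}\le62\gamma.$$

For every real $s$, the vector
$$\eta g_i=-(1+m)\tau e_i+s\Big(\alpha\sum_{l\ne i}e_l-e_i\Big)$$
lies in $\eta\,\partial f_i(0)$, because the last term is orthogonal to $\mathcal K_i$. For large $n$, choose $s=(1+m)\tau/(\alpha(n-1)-1)$. Then $\sum_ig_i=0$, so $x^\star=0$. Moreover, $\eta^2\sigma_\star^2\to(1+m)^2\tau^2$ as $n\to\infty$.

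Start on the profile, so that $D_0$ does not depend on $n$. For fixed $T$, Lemma 9 shows that the iterates stay on the profile up to time $T$ with probability tending to one. Letting $n\to\infty$ and then $T\to\infty$ in the assumed bound gives
$$B_2(1+m)^2\tau^2\ge\sum_{j\ge0}X_j^2\ge\sum_{j=0}^N(1-j/N)^2\ge\frac N3\ge\frac\gamma{12m}.$$
Hence $B_2\ge c/(m\gamma)$. ∎

### Proof of Proposition 7

Steps 1 and 2 of the proof of Theorem 2, and (19), do not use condition (3). Here $\bar x=x^\star=0$, $\xi=0$ and $H=G\in\eta\,\partial f(u)$. Therefore
$$F(u)\le\eta(f(u)-f(0))\le\langle G,u\rangle,\qquad F(z)\ge\frac m{2(1+m)}\|z\|^2\ge\frac m8\|z\|^2.$$
Put $s=\eta\sigma$. By (2),
$$\mathbb E_tF(x_{t+1})\le F(u)+\tfrac12s^2,\qquad F(u)\le F(y)-\tfrac12\|G\|^2\le F(x)+\beta\langle G,d\rangle-\tfrac12\|G\|^2.$$
Also $\mathbb E_t\|d_{t+1}\|^2\le\|\beta d-G\|^2+s^2$. Hence $\mathcal E_t=2F(x_t)+\|d_t\|^2$ satisfies
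$$\mathbb E_t\mathcal E_{t+1}\le\mathcal E_t-(1-\beta^2)\|d\|^2+2s^2.$$

Take $\lambda=0$, so that $-\delta\le1$ and $Q(x,x')=\frac{1-\beta}2(\|x\|^2+\|d\|^2)+\beta\langle x,d\rangle$. Define
$$W_t=Q(x_t,x_{t-1})+\beta F(x_{t-1})+F(x_t)+\frac{2\mathcal E_t}{1-\beta}.$$
By (19), $\beta\langle G,d\rangle\ge\beta(F(x)-F(x'))$. Combining this with (17) and the estimates above gives
$$\mathbb E_tW_{t+1}\le W_t-F(x)-\|d\|^2+\frac{6s^2}{1-\beta}.$$

We have $|\langle x,d\rangle|\le\frac{1-\beta}4\|x\|^2+\frac{\|d\|^2}{1-\beta}$. By (2) and (14), also $F(x')\le2F(x)+\|d\|^2$. So $W_t$ lies between two absolute multiples of
$$(1-\beta)\|x\|^2+\frac{F(x)+\|d\|^2}{1-\beta}.$$
It follows that $cm\Lambda\|x\|^2\le W_t\le C\Lambda(F(x)+\|d\|^2)$ and $W_0\le CD_0^2/(1-\beta)$. Thus
$$\mathbb EW_T\le(1-c/\Lambda)^TW_0+\frac{C\Lambda s^2}{1-\beta}.$$
Dividing by $cm\Lambda$ proves the claim, since $m\Lambda(1-\beta)=(1-\beta)^2+m$. ∎

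## C. Proofs for Section 5

### Proof of Lemma 8

If $X_j=0$ for some $j\ge1$, then all later terms vanish by (5). Put $Y_j=\rho^jX_j$. Whenever $Y_{j+1}>0$, the facts $q<1$ and $\rho\ge1$ give
$$Y_{j+1}-\beta Y_j\le Y_j-\beta Y_{j-1}-\zeta.$$
So, while the sequence is positive, $Y_j\le\beta Y_{j-1}+1-j\zeta$. By induction, $Y_j\le\frac1{1-\beta}-j\zeta$ in that range. Hence $X_j\le\frac1{1-\beta}$ for all $j$, and we may take $K=\lceil1/((1-\beta)\zeta)\rceil$.

It follows that $\Sigma$ is continuous. It vanishes for large $\rho$, because then $X_1=0$. The intermediate value theorem gives the last assertion.

Now let $\rho=1$. By (5),
$$X_{j+1}-\beta X_j\ge X_j-\beta X_{j-1}-mX_{j+1}-(1+m)\zeta\ge X_j-\beta X_{j-1}-\frac1N.$$
Therefore $X_j\ge U_j$, where $U_{-1}=0$ and $U_j=\beta U_{j-1}+1-j/N$. In particular $X_j\ge1-j/N$ for $0\le j\le N$, and this is trivial for $j>N$. Summing the recursion for $U_j$ gives
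$$(1-\beta)\sum_{j=0}^NU_j=\frac{N+1}2-\beta U_N,\qquad U_N=\frac1N\sum_{l=0}^Nl\beta^l\le\frac\beta{N(1-\beta)^2}.$$
Since $U_0=1$ and $2(1-\beta)=1-\Delta$,
$$\frac1N\sum_{j\ge1}X_j\ge\frac{1+1/N}{1-\Delta}-\frac1N-\frac{\beta^2}{(1-\beta)^3N^2}\ge1+\Delta+\frac\Delta N-\frac{10}{3N^2}.$$
The last step uses $\frac1{1-\Delta}\ge1+\Delta$ and $\beta\le0.55$. Multiplying by $N\zeta$ proves (6). ∎

### Proof of Lemma 9

Write $i=i_t$. Completing the square in (7) shows that $x_{t+1}$ is the projection onto $\mathcal K_i$ of $v=qy_t+\tau e_i$. Either $\rho=1$ or $\tau=0$, so $\tau=\rho^{t+1}\tau$. Define
$$u=\rho^{t+1}\Big(e_i+\sum_{j=0}^KX_{j+1}e_{l_j}\Big).$$
Then $u\in\mathcal K_i$, because $\alpha\sum_{j\ge1}X_j=1$.

The $i$-th coordinate of $\rho^{-t-1}(v-u)$ is $\tau-1=-\zeta/\alpha$. By (5), every other coordinate is at most $\zeta$, with equality wherever $u$ is positive. For $z\in\mathcal K_i$, this gives
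$$\rho^{-t-1}\langle v-u,z\rangle\le-\frac\zeta\alpha z^{(i)}+\zeta\sum_{l\ne i}z^{(l)}=0,$$
with equality at $z=u$. Thus $\langle v-u,z-u\rangle\le0$ for all $z\in\mathcal K_i$, and so $x_{t+1}=u$.

Since $X_K=X_{K+1}=0$, the iterates are on the profile at time $t+1$, with indices $(i,l_0,\dots,l_{K-1})$. ∎
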